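# A FAST CONSTANT-FACTOR ALGORITHM FOR FRACTIONAL FEEDBACK ARC SETS & SYMMETRIC MULTICOMMODITY FLOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $G$ be a loopless digraph with $m$ arcs, and let $r^*(G)$ be the least size of a feedback arc set (FAS) of $G$. A *fractional FAS* gives the arcs nonnegative lengths so that every cycle has length at least 1. Its least total length $\tau^*(G)$ is the standard lower bound on $r^*(G)$. Computing $\tau^*(G)$ is a case of the *symmetric multicommodity flow problem*, in which $k$ pairs of vertices are given and each unit of flow must travel from one member of a pair to the other and back. For every fixed $\varepsilon\in(0,1)$ and polynomially bounded integer data, we give a randomized algorithm which runs in time $O((m+k)^{1+\varepsilon})$ and, with high probability, approximates this problem within a factor $O(\varepsilon^{-6})$. It reports an amount that can be routed for each pair, without listing the paths. It handles maximum and concurrent flows, a cost budget, and vertex capacities. To our knowledge a constant factor in this time was known only for undirected graphs with edge capacities, and was exponential in a power of $1/\varepsilon$. In particular, $\tau^*(G)$ can be found within a constant factor in time $O(m^{1+\varepsilon})$.

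## 1 INTRODUCTION

Eades, Lin and Smyth [ELS93] gave a linear-time greedy algorithm which finds a FAS of size at most $m/2-n/6$ in a connected oriented graph of order $n\ge2$. They accepted a weaker guarantee than that of Berger and Shor [BS90] in exchange for speed, and they ended by asking for guarantees relative to $r^*(G)$ itself.

Such a guarantee needs a lower bound on $r^*(G)$. Seymour [S95] showed that $\tau^*$ is a good one:

$$\tau^*\le r^*=O(\tau^*\log\tau^*\log\log\tau^*),$$

where each logarithm is read as at least 1. Even, Naor, Schieber and Sudan [ENSS98] made his proof algorithmic. By a recent preprint [O26], stated for the equivalent vertex problem, it is NP-hard to approximate $r^*$ within any constant factor. We ask whether $\tau^*$ can be approximated within a constant factor in close to linear time, and we answer this in a more general setting.

Let each arc $e$ have a capacity $c_e\ge1$ and a cost $a_e\ge0$, and let $b\ge1$ be a budget. Let $k$ pairs of distinct vertices $s_i,t_i$ have profits $\pi_i\ge1$. All these numbers are integers, at most $U=(m+k)^{O(1)}$. A *round trip* for pair $i$ is a closed walk through $s_i$ and $t_i$. We call $(\varphi,g)$ *realizable* if round trips can be given nonnegative weights so that those of pair $i$ have total weight $\varphi_i$ and each arc $e$ carries at most $g_e$. The *maximum symmetric flow* problem is

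$$\max\{\pi\cdot\varphi:\ (\varphi,g)\text{ realizable},\ g\le c,\ a\cdot g\le b\}.\tag{1.1}$$

For arc lengths $\ell$, write $d_\ell$ for distance and $\sigma_\ell(u,v)=d_\ell(u,v)+d_\ell(v,u)$. The dual of (1.1) is

$$\min\{c\cdot x+bz:\ x\ge0,\ z\ge0,\ \sigma_{x+za}(s_i,t_i)\ge\pi_i\text{ for all }i\}.\tag{1.2}$$

Approximation schemes for multicommodity flow, such as [GK07] and [K26], take about $m^2$ time or use about $k$ minimum-cost flows. Cut methods, such as [LTW24], run in almost linear time, but cuts determine flows only up to logarithmic factors. Haeupler, Hershkowitz, Li, Roeyskoe and Saranurak [H+24] overcame both obstacles for undirected graphs with edge capacities. They obtain a factor $2^{\mathrm{poly}(1/\varepsilon)}$ in time $(m+k)^{1+\varepsilon}$. Haeupler, Long, Saranurak and Wang [HLSW25] then showed that the underlying expander decompositions exist in directed and vertex-capacitated graphs. They left fast constructions, and the resulting flow algorithms, for future work.

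We compute solutions of (1.1) and (1.2) whose values differ by a factor

$$O(\varepsilon^{-6})\quad\text{in time}\quad O((m+k)^{1+\varepsilon}),$$

with high probability (Theorem 3.4). The same factor and time hold for concurrent flow, and for undirected graphs with edge and vertex capacities. Thus the approximation result of [H+24] extends to digraphs with symmetric demands, and its dependence on $1/\varepsilon$ becomes polynomial.

Section 2 contains the main new tool. It routes prescribed pairs along few links, when links can be obtained only by asking an adversary to match one set to another. Section 3 derives the flow algorithm, Section 4 applies it to the FAS problem, and Section 5 discusses its limits.

**Conventions.** Put $N=4(m+k)$, fix an integer $p\ge200$, and put $K=N^{1/p^2}$. Logarithms written $\log$ have base 2. A quantity is *mild* if it is at most $N^{O(1/p)}$, with an absolute implied constant. We assume that $N$ is large in terms of $p$, so that, for example, $2^{p^2}\le K$. Smaller instances are solved exactly.

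"With high probability" (whp) means with probability at least $1-N^{-C}$, for any prescribed constant $C$. Only polynomially many such events occur. Isolated vertices that belong to no pair are ignored. Real numbers are kept to $O_p(\log N)$ bits, and we suppress the negligible rounding errors.

## 2 A NEW ROUTING ALGORITHM

Apart from $N,p,K$, the notation of this section is local to it. Let $X$ be a set of $M\le N$ *terminals*. A *request* is a pair $S,T$ of subsets of $X$ of equal size. An adversary, who may know all our past random choices, answers with a bijection $S\to T$. We regard the answer as a set of new directed *links*. We want to route almost all of any permutation of $X$ using $O(p^4)$ links per unit on average, after a mild number of requests.

This is a directed, constant-hop form of the cut-matching game of [KRV09]. Our use of entropy and of separated clusters follows the undirected constant-hop game of Haeupler, Hübotter and Ghaffari [HHG25].

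Two lists of terminals of equal length, with multiplicities at most $j$, can be matched by $j$ requests: sort each list and split it by position modulo $j$. Until Theorem 2.3 we assume $M\ge N^{3/p}$.

A *scheme of depth $h$* is an $h$-step random walk along links, each step having its own stochastic matrix. We denote a scheme by the product $W$ of these matrices. Start one walker at every terminal. The *congestion* of the scheme is the largest expected number of walkers at one terminal at one time.

We first build a scheme which spreads out. Put

$$L=\lceil N^{1/p}\rceil,\qquad L'=\lceil LK^{-67}\rceil,\qquad s=M/(LK^{66}).$$

A *trial* on $W$ has two parameters, an integer $0\le t<p^2$ and a number $\theta\in\{1/s,2/s,4/s,\dots\}$ with $\theta\le1$. It draws independent sets $R_1,\dots,R_L$, each containing every terminal independently with probability $\theta s/M$, and computes

$$B_j=\Big\{v:\sum_{z\in R_j}W^{t+1}(z,v)\ge\theta K^{-64}\Big\},\qquad B_j^*=B_j\setminus\bigcup_{i\ne j}B_i,$$

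$$S_j=\{u:W(u,B_j^*)\ge3/4\}.$$

The sets $S_j$ are disjoint. The trial *succeeds* if at least $L'$ of them have size at least $s/(8K)$. We then retain $L'$ such sets and define two new steps.

* For each retained $S_j$, obtain a link from every terminal into $S_j$, with the heads spread as evenly as possible. The step $Q$ follows one of these $L'$ links uniformly at random.
* Let $\nu(v)$ be the sum of column $v$ of $QW$. List each $v$ exactly $\lfloor\nu(v)\rfloor+1$ times. This list has length at most $2M$. Match it to a list in which each terminal occurs at most twice. The step $Q'$ follows a uniformly random one of these links out of $v$.

**procedure** SPREAD $(X)$;
 $W\leftarrow I$;
 **loop**
  {perform $K^{68}$ trials on $W$ for each $(t,\theta)$;
  **if** one succeeds **then** $W\leftarrow QWQ'$ **else** exit};
 by sampling rows, estimate for each $t<p^2$ how many entries of $W^t$ are at least $1/(4M)$;
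 return the power $P=W^t$ with the largest estimate.

**Lemma 2.1** SPREAD uses a mild number of requests and time $MN^{O(1/p)}$. The scheme $P$ has depth at most $6p^3$ and mild congestion. Whp at least $sM/8$ entries of $P$ are at least $1/(4M)$.

**Proof** We first bound the number of updates. Each link of $Q'$ carries less than one walker in expectation, so the column sums of $W$ are always at most 2. The column sums of $Q$ are at most $16KM/(sL')\le K^{135}$. An update therefore multiplies the congestion by at most $K^{135}$, and it adds 2 to the depth.

Suppose every row of $W$ has entropy at least $h$. Fix a starting terminal. Let $j$ be the index chosen by $Q$, and $v$ the position after $QW$. We have $v\in B_j^*$ with probability at least $3/4$, and the sets $B_j^*$ are disjoint. By Fano's inequality,

$$H(v)=H(v\mid j)+I(j;v)\ge h+\tfrac34\log L'-1.$$

Each terminal is the head of at most two links of $Q'$, so this step loses at most one bit. The least row entropy thus grows by at least $\frac34\log L'-2\ge(\log N)/(3p)$. Hence there are at most $3p$ updates.

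It follows that $W$ has depth at most $6p$ and congestion at most $N^{405/p}$. Passing to $W^t$ multiplies these by at most $p^2$ and $2^{p^2}$. All the computation consists of a mild number of products of vectors with sparse matrices.

It remains to show that a trial is likely to succeed unless some power of $W$ has many large entries. Run the chain $W$ from a uniform terminal $z$. The entropy of its position given $z$ starts at 0 and never exceeds $\log N$. So for some $t<p^2$ it grows by at most $\log K$ from time $t$ to time $t+1$. Let $u,v$ be the positions at these times, and put

$$Y=\log\big(W^t(z,u)/W^{t+1}(z,v)\big).$$

Then $\mathbb EY\le\log K$. The bound on column sums gives

$$\mathbb E\,2^{-Y}\le\mathbb E_z\sum_{u,v}W(u,v)W^{t+1}(z,v)\le2.$$

Thus $\mathbb E\max(Y,0)\le\log K+2\le2\log K$, and $\Pr[Y>64\log K]\le1/32$. Call $(z,u)$ *stable* if $\Pr[Y>64\log K\mid z,u]\le1/8$. The pair $(z,u)$ is stable with probability at least $3/4$.

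*Case 1:* $\Pr[W^t(z,u)<1/s]\ge1/2$. The entries of $W^t$ in $[1/(4M),1/s)$ then have sum at least $M/2-M/4$, so there are at least $sM/4$ of them.

*Case 2:* Otherwise, with probability at least $1/4$, the pair $(z,u)$ is stable and $W^t(z,u)\ge1/s$. For one of the at most $\log N+1$ values of $\theta$, there are therefore at least $M/(\theta K)$ stable pairs with $\theta\le W^t(z,u)<2\theta$. Let $n_u$ count those with second member $u$. The column sums of $W^t$ are at most $K$, so $n_u\le K/\theta$.

Consider a trial with these $t,\theta$. With probability at least $n_u\theta s/(2M)$, the set $R_j$ contains one of the $n_u$ partners of $u$. In that event stability gives $W(u,B_j)\ge7/8$.

By Markov's inequality, a given $v$ lies in a given $B_i$ with probability at most $sK^{65}/M=1/(LK)$. So, independently of $R_j$, we have $W(u,\bigcup_{i\ne j}B_i)\le1/8$ with probability at least $1-8/K\ge1/2$. Summing over $u$,

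$$\mathbb E|S_j|\ge s/(4K).\tag{2.1}$$

Since $\theta s\ge1$, Chernoff's bound gives $|R_j|\le K\theta s$ except with probability $2^{-K}$. When this holds, $|B_j|\le sK^{65}$, and so $|S_j|\le3sK^{65}$ by the bound on column sums. Together with (2.1) this gives

$$\Pr[\,|S_j|\ge s/(8K)\,]\ge1/(48K^{66})\ge2K^{-67}.$$

The trial therefore succeeds with probability at least $K^{-67}$.

So whp the loop exits only in Case 1. Since $M/s$ is mild, a mild number of sampled rows suffices to select a power with at least $sM/8$ large entries. $\square$

Next we extract a very good expander from $P$. We use dependent random choice (see [FS11]), and then reweight a sample which contains a hidden random graph. The reweighting is in the spirit of [CG18], with sketched gradients as in [AK07].

Put $\mu=\lfloor s/32\rfloor$, so that $M/\mu$ is mild. Let $J$ be the $\mu\times\mu$ matrix with all entries $1/\mu$, and let $\|\cdot\|$ be the operator norm.

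**Lemma 2.2** With one further request and time $MN^{O(1/p)}$, we can find whp sets $S,T$ of size $\mu$ and a family of walks from $S$ to $T$, with weights in $[0,1]$, such that:

* each walk has at most $12p^3+1$ links;
* for some mild $\Lambda$, each link is traversed at most $\Lambda$ times in all, and at most $\Lambda$ walks start or end at any terminal;
* the matrix $F$, whose $(u,v)$ entry is the total weight of the walks from $u$ to $v$, satisfies $\|F-J\|\le N^{-1/(2p)}$.

**Proof** Write $u\to v$ if $P(u,v)\ge1/(4M)$. There are at least $4\mu M$ such pairs. Hence at least $2\mu$ terminals have at least $2\mu$ predecessors, and likewise for successors. By sampling rows and columns of $P$, find sets $V_1,V_2$ of size $\mu$ whose members have at least $\mu$ predecessors and at least $\mu$ successors, respectively. Request a bijection $f:V_1\to V_2$.

Choose $x\in V_1$ uniformly. Let $S$ consist of $\mu$ predecessors of $x$, and $T$ of $\mu$ successors of $f(x)$. Put $\zeta=N^{-1/p}$ and $\gamma=\zeta^2\mu^2/(4M^2)$. Call $(u,v)$ *poor* if fewer than $\gamma\mu$ terminals $x'\in V_1$ satisfy $u\to x'$ and $f(x')\to v$.

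A poor pair lies in $S\times T$ with probability less than $\gamma$. So with probability at least $3/4$ there are at most $\zeta^2\mu^2$ poor pairs in $S\times T$. Assume this for now.

From $u\in S$, run $P$. If the result lies in $V_1$, follow $f$ and run $P$ again. For a pair $(u,v)$ which is not poor, this experiment ends at $v$ with probability at least $\vartheta=\gamma\mu/(16M^2)$. Perform it $D$ times from each $u$, where $D$ is the least integer with $D':=D\vartheta\mu\ge\zeta^{-3}$. This $D$ is mild.

The completed walks that end in $T$ form our family. The bounds involving $\Lambda$ hold whp, by Chernoff's bound and the congestion of $P$. For a vector $w$ with one coordinate in $[0,1]$ for each walk, let $F(w)$ be the matrix given by the weights $w/D'$.

*A good $w$ exists.* For the analysis, mark walks at random so that each experiment from $u$ yields a marked walk to $v\in T$ with probability exactly $\vartheta$, or with probability 0 if $(u,v)$ is poor. Let $w^*$ indicate the marked walks. Then $\mathbb EF(w^*)$ is $J$ with its poor entries erased, and is within $\zeta$ of $J$ in Frobenius norm.

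We use the matrix Bernstein inequality [T12]. Let $Z_i$ be independent $\mu\times\mu$ matrices of mean zero, with $\|Z_i\|\le R$, and let $\|\sum\mathbb EZ_iZ_i^T\|$ and $\|\sum\mathbb EZ_i^TZ_i\|$ be at most $V$. Then

$$\Pr\Big[\big\|\sum Z_i\big\|\ge\zeta\Big]\le2\mu\exp\big(-\zeta^2/(2V+2R\zeta/3)\big).$$

Here we may take $R=2/D'$ and $V=1/D'$. So whp $\|F(w^*)-J\|\le2\zeta$.

Let $\|\cdot\|_r$ be the $\ell_r$ norm of the singular values, where $r=4p+2$. Then

$$\|F(w^*)-J\|_r\le2\zeta N^{1/r}\le\lambda:=2\zeta^{3/4}.$$

*Finding a good $w$.* We apply the Frank–Wolfe method, starting at $w=0$. Put $B=F(w)-J$ and $\beta=\|B\|_r$. Initially $\beta=1$. Suppose $\beta\ge2\lambda$.

Every matrix $E=F(w')-F(w)$ has absolute row and column sums at most $\Lambda$, so $\|E\|_r\le\Lambda_1:=\Lambda N^{1/r}$. Put

$$\Gamma=B(B^TB)^{2p}=Y_1Y_2^T,\qquad Y_1=B(B^TB)^p,\quad Y_2=(B^TB)^p.$$

We have $\langle\Gamma,B\rangle=\beta^r$. By Hölder's inequality, the choice $w'=w^*$ gives $\langle\Gamma,E\rangle\le\beta^{r-1}(\lambda-\beta)\le-\lambda\beta^{r-1}$.

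Put $\xi=\lambda/(2\Lambda_1)$, and multiply $Y_1,Y_2$ by the same $O(\xi^{-2}\log N)$ random sign vectors. By the Johnson–Lindenstrauss lemma, whp this estimates each $\Gamma(u,v)$ with error at most $\xi$ times the product of the norms of row $u$ of $Y_1$ and row $v$ of $Y_2$. Summed over the walks, the errors are at most

$$\xi\Lambda\|Y_1\|_2\|Y_2\|_2\le\xi\Lambda\cdot\beta^{r/2}\cdot N^{1/r}\beta^{r/2-1}=\lambda\beta^{r-1}/2.$$

Let $w'$ be 1 on the walks with negative estimate and 0 on the others. It minimizes $\langle\Gamma,E\rangle$ up to this total error, so $\langle\Gamma,E\rangle\le-\lambda\beta^{r-1}/2$.

Replace $w$ by $w+\eta(w'-w)$, where $\eta=\lambda^2/(2^r\Lambda_1^2)$. Expanding the trace, and applying Hölder's inequality to the terms of higher order, we get

$$\|B+\eta E\|_r^r\le\beta^r+r\eta\langle\Gamma,E\rangle+2^r\eta^2\Lambda_1^2\beta^{r-2}\le\beta^r-\eta\lambda\beta^{r-1}.$$

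So $\beta$ falls by at least $\eta\lambda/r$, and it drops below $2\lambda$ within a mild number of steps. Each step takes time $MN^{O(1/p)}$, because $B$ is a sparse matrix minus one of rank one.

The sketch also estimates $\beta^r=\|Y_1\|_2^2$ within a factor 2. We stop when the estimate is at most $2(2\lambda)^r$, and then $\beta\le3\lambda\le N^{-1/(2p)}$. If this does not happen in the allotted number of steps, we choose a new $x$. Whp $O(\log N)$ choices suffice. $\square$

**Theorem 2.3** There is a mild $q=q(N,p)$ such that the following holds whp for every $M\le N$. Using at most $q$ requests and time $O(qM)$, we can give the links weights $0\le\omega\le q$ with $\sum\omega=O(p^4M)$. Given afterwards any set $Z$ of at most $M/q$ links, we can find in time $O(qM)$ a set $X'\subseteq X$ with $|X'|\ge0.9M$ and the following property. For every permutation of $X'$, one unit can be sent simultaneously from each member to its image, avoiding $Z$, so that each link $e$ carries at most $\omega(e)$.

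**Proof** If $M<N^{3/p}$, use singleton requests to link every terminal to and from a fixed one. Put $\omega=1$ and take $q>2N^{3/p}$, so that $Z$ is empty.

Otherwise apply the two lemmas. Request a bijection $T\to S$ and append its links to the walks, so that $F$ is indexed by $S\times S$. Put $\alpha=N^{-1/(4p)}$, so that $\|F-J\|\le\alpha^2$.

At most $\alpha^2\mu$ rows and $\alpha^2\mu$ columns of $F$ have sum above $1+\alpha$. Set them to zero, and multiply the result by $1-2\alpha$ to obtain $F'$. Then $\|F'-J\|\le4\alpha$, and all row and column sums of $F'$ are at most $1-\alpha$.

The deficit vectors $\mathbf 1-F'\mathbf 1$ and $\mathbf 1-F'^T\mathbf 1$ have norm at most $4\alpha\sqrt\mu$ and a common sum $\Sigma\in[\alpha\mu,4\alpha\mu]$. Add to $F'$ their outer product divided by $\Sigma$. The result $A$ is doubly stochastic, and

$$\|A-J\|\le20\alpha\le N^{-1/(5p)}.$$

Since $A^{10p}-J=(A-J)^{10p}$, every entry of $A^{10p}$ is within $N^{-2}$ of $1/\mu$. A step of $A$ either follows a walk of the family, or comes from the added matrix, in which case we call it *fictitious*.

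Obtain a link from every terminal into $S$, and one from $S$ to every terminal, each collection spread evenly over $S$. The *forward route* of $x$ follows its link into $S$ and takes $10p$ steps of $A$. The *backward route* of $x$ is defined in reverse time, using its other link and $A^T$.

Let $\omega(e)$ be twice the expected number of traversals of $e$ by all $2M$ routes. It is computed by matrix-vector products, and $\sum\omega=O(p^4M)$. At each step a vertex of $S$ holds, in expectation, at most $2M/\mu$ routes of each kind. Hence $\max\omega=O(p\Lambda M/\mu)$, which is mild. Take $q$ to be at least 100 times this bound, and large enough to cover the requests and the time.

Call a route *spoiled* if it takes a fictitious step or meets $Z$. The expected number of spoiled routes is at most

$$20p\cdot(2M/\mu)\cdot4\alpha\mu+|Z|\max\omega\le M/50.$$

Let $X'$ consist of the terminals whose two routes are each spoiled with probability at most $1/5$. These probabilities are computed by dynamic programming over the steps, and $|X'|\ge0.9M$.

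Let $x,x'\in X'$. The free ends of the forward route of $x$ and the backward route of $x'$ are each within $1/N$ of uniform in total variation. Couple the routes so that these ends agree with probability at least $1-2/N$. With probability at least $1/2$ they agree and neither route is spoiled. Conditioning on this event gives a unit flow from $x$ to $x'$, and at most doubles the expected use of each link. A permutation uses every forward and backward route at most once. $\square$

We never compute the couplings, because the bound $\omega$ does not depend on them. This is what keeps the running time close to linear.

## 3 A NEW FLOW ALGORITHM

We use three known algorithms. For a network of size $m'$ with integer data bounded by $N^{O(1)}$, each of the following takes time $m'N^{o(1)}$:

* finding an integral minimum-cost flow [C+22, B+23];
* removing the cycles from a flow [ST83];
* finding shortest-path potentials when some lengths are negative but no cycle is [BNW22].

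Write $|\varphi|=\sum\varphi_i$. The *ends* of $k'$ pairs are their $2k'$ members, treated as distinct even when they lie at the same vertex. The next lemma lengthens arcs so as to push many ends apart, and pays for this with short round trips.

**Lemma 3.1** Let a subgraph with $m'$ arcs contain $k'\ge1$ of the pairs. Let lengths $\ell\ge0$ and a number $\Delta\ge1$ be polynomially bounded integers. In time $(m'+k')N^{O(1/p)}$ we can find whp integers $0\le y_e\le\Delta$ and a realizable $(\varphi,g)$ such that

$$g\le q^2c,\qquad c\cdot y+\ell\cdot g=O(p^4\Delta|\varphi|),$$

and such that there are two sets of at least $2k'/q^2$ ends, the $(\ell+y)$-distance from the first to the second being at least $\Delta$.

**Proof** Take $\lfloor m'/k'\rfloor+1$ copies of each pair, and let $X$ be the set of their ends. Then $m'\le M\le N$. For a parameter $\lambda>0$, run the algorithm of Theorem 2.3, and answer each request $(S,T)$ by a minimum-cost flow in the following network.

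An arc $e$ has capacity $\lfloor c_e/\lambda\rfloor$ and length $\ell_e$. Each member of $S$ is a unit source, joined to its vertex by an arc of length 0. Each member of $T$ is a unit sink, joined similarly from its vertex. A new *hub* has an arc of length $\Delta$ from every source and an arc of length 0 to every sink. The added arcs have capacity 2, so they are never saturated.

Find an integral acyclic flow of least total length. Its unit paths define the answer. Let $Z$ be the set of links whose paths use the hub.

The paths need not be written out. Process the vertices in topological order, keeping the units in balanced search trees which are joined and split along the arcs. This gives the bijection in time $O((m'+M)\log N)$. Repeating the process with subtree sums gives the total weight on each arc, for any weights on the units.

The residual network has a potential $h$ such that $h(v)-h(u)$ is at most the length of $uv$ when $uv$ is unsaturated, and at least that length when $uv$ carries flow. For an original arc $e=uv$ put

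$$y_e=\min\{\Delta,\max\{0,h(v)-h(u)-\ell_e\}\}.$$

Because of the hub, $h$ rises by at most $\Delta$ from any source to any sink. So every unit path avoiding the hub has $(\ell+y)$-length at most $\Delta$. Only saturated arcs have $y_e>0$, whence $\sum\lfloor c_e/\lambda\rfloor y_e\le\Delta M$ and

$$c\cdot y\le\lambda\Delta(M+m')\le2\lambda\Delta M.\tag{3.1}$$

If a source and a sink both use the hub, then $h$ rises by exactly $\Delta$ from one to the other. Their vertices are therefore at $(\ell+y)$-distance at least $\Delta$.

Say that the run *fails* if some request sends more than $M/q^2$ units through the hub. The vector $y$ of that request then separates two sets of at least $2k'/q^2$ original ends, as required.

If the run does not fail, then $|Z|\le M/q$. At least $0.4M$ of the $M/2$ copies have both ends in $X'$. Apply Theorem 2.3 to the permutation which swaps the ends of each such copy. Replace links by their paths, and multiply by $\lambda$. This gives a realizable $(\varphi,g)$, where $g$ is the load obtained by giving the path of each link outside $Z$ the weight $\lambda\omega$. We have

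$$|\varphi|\ge0.4\lambda M,\qquad g\le q^2c,\qquad\ell\cdot g\le\lambda\Delta\sum\omega=O(p^4\Delta|\varphi|).\tag{3.2}$$

Begin with $\lambda=1/(2M)$, and double $\lambda$ until a run fails. Every run with $\lambda>U$ fails, since no original arc is then usable. If the first run fails, then no arc is saturated and $y=0$, and we return $\varphi=g=0$. Otherwise return $y$ from the failed run and $(\varphi,g)$ from the preceding run. By (3.1) and (3.2), $c\cdot y\le10\Delta|\varphi|$. $\square$

Once few pairs are close to each other, the problem can be divided. The next lemma combines the pivot argument of Chechik, Liu, Rotem and Sidford [CLRS20] with the sparse covers of Awerbuch and Peleg [AP90]. For an integer $D\ge1$ put $R=4p^2D$ and $\delta=N^{-1/p}$.

**Lemma 3.2** Let a subgraph with $m'$ arcs and nonnegative lengths contain a set of at most $k'$ pairs. Suppose that, for each of these pairs $i$, at most $\delta k'$ of the pairs $j$ satisfy $\sigma(s_i,s_j)\le4R$. In time $(m'+k')N^{O(1/p)}$ we can whp partition the pairs into classes of size at most $10\delta k'$, and give each class a subgraph, so that:

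* the subgraph of the class of $i$ contains every closed walk of length at most $D$ through $s_i$;
* each arc lies in $O(K\log N)$ of the subgraphs.

**Proof** In each of $O(\log N)$ rounds, choose $O(\delta^{-1}\log N)$ random pairs $j$ and make their vertices $s_j$ *pivots*. Define the pseudometric

$$\psi(u,v)=\max_{\text{pivots }w}\big|\min(d(u,w),3R)-\min(d(v,w),3R)\big|.$$

Then $\psi\le\sigma$. Put $P(z)=\{j:d(z,s_j)\le R,\ \psi(z,s_j)\le R\}$. We claim that whp, after the last round, $|P(z)|\le10\delta k'$ for all $z$.

Suppose that $P(z)$ has size $n_0>10\delta k'$ before some round. By hypothesis, at most $(n_0^2+n_0\delta k')/2\le0.55n_0^2$ ordered pairs $(i,j)$ from $P(z)$ have $d(s_i,s_j)\le2R$. So for at least $n_0/4$ indices $j$, this inequality holds for at most $3n_0/4$ indices $i$. Whp the round picks such a $j$. Since $d(z,s_j)\le R$, every $i$ that remains in $P(z)$ has $d(s_i,s_j)\le2R$. Thus $P(z)$ shrinks by a quarter, which proves the claim.

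Now work in phases. At the start of a phase, $H$ is the whole given subgraph and all unassigned pairs are *active*. While there is an active pair $i$, put $z=s_i$. Let $B_t$ be the set of vertices reachable from $z$ by a path in $H$ of length at most $tD$, all of whose vertices $v$ satisfy $\psi(z,v)\le tD$. Since $\psi\le\sigma$,

$$\text{a closed walk in }H\text{ of length at most }D\text{ which meets }B_t\text{ lies in }B_{t+1}.\tag{3.3}$$

Let $n_t$ count the active pairs $j$ with $s_j\in B_t$. Let $m_t$ count the vertices of $B_t$ and the arcs with tail in $B_t$. Choose the least even $t$ with $n_{t+2}\le Kn_t$ and $m_{t+2}\le Km_t$. As $1\le n_tm_t\le N^2$, we have $t\le4p^2$.

The $n_t$ pairs form a class, with the subgraph induced by $B_{t+1}$. They belong to $P(z)$, so the class is small enough. Deactivate all $j$ with $s_j\in B_{t+2}$, and delete $B_{t+1}$ from $H$.

By (3.3), as long as $j$ is active, every closed walk of length at most $D$ through $s_j$ remains in $H$. A second application of (3.3) gives the first property.

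The subgraphs of one phase are disjoint, and a phase assigns at least a fraction $1/K$ of the unassigned pairs. This gives the second property. Finally, Dijkstra's algorithm explores $B_0,\dots,B_{t+2}$ in time $m_t$ times a mild factor, and the chosen values $m_t$ of one phase sum to $O(m'+k')$. $\square$

The two lemmas combine into a recursive procedure. Distances are measured in $G'$ under the current lengths, and each recursive call receives its own copy of the lengths.

**procedure** BLOCK $(G',\ P:\text{set of pairs},\ \ell)$;
 $k'\leftarrow|P|$;
 **while** $P\ne\emptyset$ **do**
  {sample $O(\delta^{-1}\log N)$ pairs $i\in P$, and compute $P_i=\{j\in P:\sigma(s_i,s_j)\le8R\}$;
  **if** every sampled $P_i$ has size at most $\delta k'$ **then** exit the loop;
  choose a larger $P_i$;
  discard from $P$ each $j\in P_i$ with $\sigma(s_i,t_j)>8R+D$;
  **if** at least half of $P_i$ remains **then**
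   {apply Lemma 3.1 to those pairs with $\Delta=20R$; $\ell\leftarrow\ell+y$}};
 apply Lemma 3.2 to $P$;
 **for** each class $P''$, with subgraph $G''$, **do**
  {discard each $j\in P''$ with $t_j\notin G''$;
  **if** $P''\ne\emptyset$ **then** BLOCK $(G'',P'',\ell)$}.

**Lemma 3.3** Let $\ell\ge0$ and $D\ge1$ be polynomially bounded integers. Let $y,\varphi,g$ be the sums of all outputs of Lemma 3.1 during BLOCK $(G,P,\ell)$. Whp the procedure takes time $N^{1+O(1/p)}$, the pair $(\varphi,g)$ is realizable, and

$$\sigma_{\ell+y}(s_i,t_i)>D\ \ (i\in P),\qquad g\le N^{O(1/p)}c,\qquad c\cdot y+\ell\cdot g=O(p^6D|\varphi|).$$

**Proof** An iteration which does not apply Lemma 3.1 discards more than $\delta k'/2$ pairs. When the lemma is applied, the ends involved have mutual distances at most $16R+2D<\Delta$. Afterwards at least $(\delta k'/q^2)^2$ ordered pairs of them have distance at least $\Delta$. There are only $4k'^2$ ordered pairs of ends, so the loop runs at most $1+2/\delta+4q^4/\delta^2$ times. This number is mild.

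Suppose some $s_i$ has more than $\delta k'$ of the $s_j$ within $\sigma$-distance $4R$. Then each of those $j$ has $|P_j|>\delta k'$, and whp one of them is sampled. So the hypothesis of Lemma 3.2 holds when the loop exits.

The number of pairs shrinks by a factor $10\delta$ at each level, so the recursion has depth at most $2p$. Each arc thus occurs in at most $O(K\log N)^{2p}$ calls, which is mild. Each pair occurs in at most one call per level. This gives the time and the bound on $g$. The last bound follows by summing Lemma 3.1, since $\Delta=80p^2D$ and current lengths are never below the original ones.

Finally, suppose that pair $i$ has a round trip of $(\ell+y)$-length at most $D$. Current lengths never exceed $\ell+y$. So neither discarding rule removes $i$, and the round trip passes intact to a recursive call. The same then holds in that call, and so on indefinitely. This contradicts the bound on the depth. $\square$

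It remains to remove the mild overload. We use multiplicative weights, as in [GK07] and [H+24].

**Theorem 3.4** Fix $\varepsilon\in(0,1)$. For polynomially bounded integer data, a randomized algorithm running in time $O((m+k)^{1+\varepsilon})$ finds whp feasible solutions $(\varphi,g)$ of (1.1) and $(x,z)$ of (1.2) with

$$c\cdot x+bz\le O(\varepsilon^{-6})\,\pi\cdot\varphi.$$

The constant in $O(\varepsilon^{-6})$ is absolute.

**Proof** If no pair lies within a strong component, both optima are 0. Otherwise one round trip made of two simple paths, with weight $\tau_0=1/(2mU)$, is feasible. The optimum is at most $mU^2$.

Put $D=2m^2U^2$, and try $\tau=\tau_0,2\tau_0,4\tau_0,\dots$ in turn. For each $\tau$, start with weight 1 on every arc and proceed in rounds. In a round, let $w$ be the weights normalized to sum to 1, and put

$$\ell_e=\lceil D\tau(w_e/c_e+a_e/b)\rceil.$$

For each $j$, apply Lemma 3.3 with threshold $2^jD$ to the pairs with $2^{j-1}<\pi_i\le2^j$. Adding the results, we have, for some $1\le\beta=O(p^6)$,

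$$\sigma_{\ell+y}(s_i,t_i)>D\pi_i,\qquad g\le N^{O(1/p)}c,\qquad c\cdot y+\ell\cdot g\le\beta D\,\pi\cdot\varphi.$$

If $\pi\cdot\varphi<\tau/\beta$, stop, and put $x_e=\tau w_e/c_e+(1+y_e)/D$ and $z=\tau/b$. Then $x+za\ge(\ell+y)/D$, so $(x,z)$ is feasible. Its value is at most $\tau+\tau_0+\tau+\tau\le4\tau$.

Otherwise scale $(\varphi,g)$ to have profit exactly $\tau$. The scaling factor is at most $\beta$. So, for a fixed mild $\kappa\ge1$,

$$g\le\kappa c,\qquad\sum_e w_eg_e/c_e+a\cdot g/b\le\beta.$$

Multiply the weight of each arc $e$ by $1+g_e/(\kappa c_e)$. The total weight grows by a factor at most $1+\beta/\kappa$.

Suppose that $T=\lceil\kappa\log N\rceil$ rounds pass without stopping, and let $(\bar\varphi,\bar g)$ be their average. Since $1+u\ge2^u$ on $[0,1]$,

$$2^{T\bar g_e/(\kappa c_e)}\le m\exp(\beta T/\kappa).$$

Hence $\bar g\le3\beta c$. Also $a\cdot\bar g\le\beta b$. Dividing by $3\beta$ gives a feasible solution of profit $\tau/(3\beta)$, and we pass to $2\tau$.

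The process must stop within $O(\log N)$ doublings. It then holds a dual solution of value at most $4\tau$ and a primal solution of value at least $\tau/(6\beta)$. The total time is $N^{1+O(1/p)}$, and we take $p=\Theta(1/\varepsilon)$. $\square$

In the *concurrent* problem, pair $i$ has a positive integer demand $d_i\le U$. We seek the largest $\lambda^*$ such that the amounts $\lambda^*d_i$ are feasible in (1.1).

**Theorem 3.5** Under the assumptions of Theorem 3.4, and within the same time bound, we can find whp a number $\lambda'$ with $\lambda'\le\lambda^*\le O(\varepsilon^{-6})\lambda'$.

**Proof** The case $\lambda^*=0$ is recognized from the strong components. Otherwise $\lambda^*$ and $1/\lambda^*$ are polynomially bounded. Let $\beta$ be the factor of Theorem 3.4 for $\varepsilon/2$.

To test a power of two $\lambda$, replace $s_i$ in its pair by a new vertex, joined to and from $s_i$ by arcs of cost 0 and capacity $\lambda d_i$. (Rescale the capacities and budget to integers.) This enforces $u_i:=\varphi_i/(\lambda d_i)\le1$.

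Keep weights on the pairs, initially 1, with normalization $w$. In each round, ignore the pairs with $w_i<1/(2k)$. Give the others integer profits proportional, within a factor 2, to $w_i/d_i$, and apply Theorem 3.4. If $\lambda\le\lambda^*$, the result satisfies $\sum w_iu_i\ge1/(4\beta)$. Reject $\lambda$ if it does not. Otherwise multiply the weight of pair $i$ by $1-u_i/2$, which is at least $2^{-u_i}$.

After $T=\lceil16\beta\log N\rceil$ rounds without rejection, the averages satisfy $2^{-T\bar u_i}\le k\exp(-T/(8\beta))$. Hence $\bar u_i\ge1/(16\beta)$ for all $i$. The largest accepted $\lambda$ thus satisfies $\lambda/(16\beta)\le\lambda^*\le2\lambda$. $\square$

**Corollary 3.6** The factor and time of Theorems 3.4 and 3.5 also hold with vertex capacities, and for the values of ordinary maximum and concurrent multicommodity flows in undirected graphs with edge and vertex capacities and a cost budget.

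**Proof** Replace an undirected edge $\{u,v\}$ by a new arc $u'v'$ bearing its capacity and cost, together with free arcs of large capacity from $u,v$ to $u'$ and from $v'$ to $u,v$. Split each capacitated vertex into an arc. A flow path gives a round trip of half its weight, and a round trip contains a path of its full weight. So the optimum changes by a factor at most 2. $\square$

## 4 APPLICATION TO THE FAS PROBLEM

Let the arcs of $G$ have polynomially bounded positive integer weights $c$, and interpret $r^*$ and $\tau^*$ accordingly.

**Theorem 4.1** For fixed $\varepsilon\in(0,1)$, we can find whp, in time $O(m^{1+\varepsilon})$, a number $\nu$ and a fractional FAS $x$ with

$$\nu\le\tau^*(G)\le c\cdot x\le O(\varepsilon^{-6})\,\nu.$$

**Proof** Take the two ends of each arc as a pair of profit 1, and put $a=0$. Every cycle is a round trip, and every round trip contains a cycle. So (1.2) is the fractional FAS problem. Apply Theorem 3.4 and put $\nu=|\varphi|$. $\square$

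Since $\nu\le r^*(G)$, the output of any heuristic can be measured against $\nu$. We can also round $x$. The following argument is that of [S95] and [ENSS98]; we include it to check the running time.

**Corollary 4.2** Within the same time bound we can find whp a FAS of weight at most $C_\varepsilon\,r^*\log r^*\log\log r^*$, where $C_\varepsilon$ depends only on $\varepsilon$.

**Proof** Put $V_0=c\cdot x$. Delete the arcs with $x_e\ge1/3$, at a cost of at most $3V_0$. A recursive call receives a subgraph and a bound $V$ on its *volume* $\sum c_ex_e$. If $V<1$, the subgraph is acyclic.

Otherwise choose a vertex $v$, and consider its out-ball of radius $\rho\le1/3$ under $x$. Let $\mathrm{cut}(\rho)$ be the weight of the arcs leaving the ball. Let $\mathrm{vol}(\rho)$ be the volume inside the ball, plus $c_e(\rho-d_x(v,u))$ for each leaving arc $e$ with tail $u$. Define in-balls symmetrically. No arc has its tail in the out-ball and its head in the in-ball, since it would lie on a closed walk of length below 1. So on one side $\mathrm{vol}(1/3)\le V/2$.

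Put $C=6(1+\ln\ln6V_0)$. Call a ball *good* if $\mathrm{vol}\le V/2$ and either $\mathrm{cut}=0$, or

$$\mathrm{vol}\ge1/6\quad\text{and}\quad\mathrm{cut}\le C\,\mathrm{vol}\,\ln(V/\mathrm{vol}).$$

The side just found has a good ball. Indeed, vol grows at rate at least cut. If cut never vanishes, then $\mathrm{vol}(1/6)\ge1/6$. If no ball were good, $\ln\ln(V/\mathrm{vol})$ would fall by more than $C/6$ on $[1/6,1/3]$. This is impossible, as it lies between $\ln\ln2$ and $\ln\ln6V$ there.

Grow both balls by Dijkstra's algorithm, scanning arcs alternately, until one is good. Delete its cut, remove the ball, and recurse on it with bound vol. Continue on the remainder with the same $V$.

By induction, a ball costs at most $C\,\mathrm{vol}\,\ln6V$, including its recursive call. So the whole call costs at most $CV\ln6V$. The search time is charged to the arcs and vertices removed, and the recursion has depth $O(\log N)$. The total time is therefore $O(m\log^2N)$.

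The remaining graph is acyclic. In a topological order of it, only deleted arcs point backwards, and these backward arcs form the required FAS. $\square$

## 5 REMARKS

These results give bounds relative to the optimum, of the kind sought in [ELS93], with a running-time exponent arbitrarily close to 1. They are of theoretical interest only. The algorithm is Monte Carlo, it relies on almost-linear minimum-cost flow, and the constant in its running time grows very rapidly with $1/\varepsilon$.

Some flow computation cannot be avoided. If an arc $ts$ of large weight is added to an acyclic network, then $\tau^*$ equals the value of a maximum flow from $s$ to $t$. A linear-time version of Theorem 4.1 would thus approximate such flows in linear time.

We report amounts and bounds on arc loads, since a flow written out for each commodity may have size of order $mk$. In the undirected case, [H+24] also provides parallel algorithms and answers queries about subsets of the commodities. We claim neither. Symmetry of the demands is essential to Lemma 3.2, and the method says nothing about general one-way demands.

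Of the six powers of $1/\varepsilon$, three come from SPREAD, one from the walk on the expander, and two from the cover. It would be of interest to reduce this exponent, to remove the randomness, and above all to decide whether $\tau^*(G)$ can be approximated within an absolute constant in time $m^{1+o(1)}$.
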